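# How much dependence survives missing data: the high-dimensional log-concave case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study total independence of $d$ variables when each entry is observed independently and completely at random with probability $q$. For general distributions, any fixed missingness rate can conceal almost all of the dependence. We prove that log-concavity prevents this, uniformly in the dimension. If the negative log-density has Hessian between $I_d$ and $\kappa I_d$ and the total correlation equals $\varepsilon d$, then an incomplete record retains on average at least a fraction $q^{\kappa\sqrt{3/\varepsilon}}$ of it. The order $\varepsilon^{-1/2}$ of this exponent is optimal. A weaker dimension-free bound, with dependence of the full vector measured in Wasserstein distance, holds for every standardized log-concave distribution. Under the Hessian bounds, allowing unknown increasing marginal transformations, we also show that detecting total correlation $\varepsilon d$ takes $(d/q)^{\Theta(\varepsilon^{-1/2})}$ records, for fixed $\kappa>1$, small fixed $\varepsilon$ and large $d$. A distribution-free rank test that needs no complete cases attains this order.

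**Keywords:** total independence, MCAR, log-concavity, Shearer's inequality, minimax testing

## 1 Introduction

Data with many variables seldom contain a fully observed record. If each of 128 entries is lost with probability $0.1$, about one record in 700,000 is complete. Total independence, however, is a statement about all the variables at once. It is therefore unclear whether such data can be used to test it.

Let $X=(X_1,\dots,X_d)$ have distribution $\mu$ with continuous marginals, and let $\nu$ be the product of these marginals. We test
$$H_0:\mu=\nu\qquad\text{against}\qquad H_1:\mu\ne\nu .$$
A record consists of a set $R\subseteq\{1,\dots,d\}$ and the subvector $X_R$. Throughout, the data are **missing completely at random** (MCAR): $R$ is independent of $X$ and contains each index independently with probability $q\in(0,1]$. Dependence of all orders is measured by the **total correlation**
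$$\mathrm{TC}(X)=\mathrm{KL}(\mu\,\|\,\nu).$$
The amount left in an incomplete record is $E\,\mathrm{TC}(X_R)$, where the expectation is over $R$.

Most high-dimensional tests of $H_0$ aggregate pairwise coefficients [9, 12]. Cuparić, Milošević and Radojević [6] adapted the Kendall statistic to MCAR data and proved its asymptotic normality under $H_0$. They point out that complete-case analysis breaks down as $d$ grows, and that pairwise and total independence coincide for Gaussian data but not in general. For complete data, Bücher and Pakzad [5] test independence of subvectors up to a size chosen by the statistician. This leaves two questions outside the Gaussian model. Can missingness hide the dependence? If it cannot, how many variables must be examined together, and how many records are needed?

Without assumptions, missingness can hide the dependence. Fix $q<r<1$. Take a uniform word from a binary linear code with a random $\lfloor rd\rfloor\times d$ generator matrix, and add independent $U(0,1)$ noise to its entries. Any given $(q+r)d/2$ columns of the matrix are linearly independent, except with exponentially small probability. For a typical matrix we therefore have $\mathrm{TC}(X)\ge(1-r)d\log2$, while $E\,\mathrm{TC}(X_R)$ is exponentially small in $d$.

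In this paper we answer the first question for all log-concave distributions, and the second for those with two-sided curvature bounds. The main results reverse Shearer's inequality $E\,\mathrm{TC}(X_R)\le q\,\mathrm{TC}(X)$. That inequality, like the recent work of Arnese and Lacker [1], bounds the dependence of a typical subvector from above. We are not aware of an earlier dimension-free lower bound for log-concave distributions.

Two ingredients come from elsewhere. The first is the monotonicity of Rayleigh quotients under Gaussian convolution, due to Klartag and Putterman [7]. Its strongly log-concave form appears in recent work on polynomial approximation, following an announcement by Bizeul and Klartag; see [14, 15]. The second is the comparison of noise with erasure, as in Samorodnitsky [11] and Polyanskiy and Wu [10]. We prove the versions that we need.

Section 2 contains the reverse Shearer inequalities. Section 3 introduces the test and determines the order of the optimal sample size, and Section 4 concludes. The longer proofs are in the Appendix.

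## 2 Dependence in an incomplete record

### 2.1 Bounded curvature

For $\kappa\ge1$, let $\mathcal C_\kappa$ be the class of densities $e^{-V}$ such that $V-|x|^2/2$ and $\kappa|x|^2/2-V$ are convex. We abbreviate this as $I_d\preceq\nabla^2V\preceq\kappa I_d$ and call $V$ the potential. The class contains the Gaussian laws with covariance eigenvalues in $[1/\kappa,1]$. It places no limit on the order of the interactions.

If $\mu=e^{-V}$ and $\nu=e^{-U}$, define the relative score and relative Fisher information by
$$s=\nabla U-\nabla V,\qquad I(X)=E|s(X)|^2 .$$

**Theorem 2.1.** *Let $X$ have a density in $\mathcal C_\kappa$, and let $\mathrm{TC}(X)=\varepsilon d>0$. For every $q\in(0,1]$,*
$$E\,\mathrm{TC}(X_R)\ \ge\ q^{\,I(X)/(2\,\mathrm{TC}(X))}\,\mathrm{TC}(X)\ \ge\ q^{\,\kappa\sqrt{3/\varepsilon}}\ \mathrm{TC}(X).$$

The constant $2$ cannot be increased. For a bivariate normal vector the left side equals $q^2\mathrm{TC}(X)$, and the first exponent tends to $2$ as the covariance matrix tends to $I_2$.

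**Corollary 2.2.** *If $X$ has a density in $\mathcal C_\kappa$ and every $k$ of its coordinates are independent, then $\mathrm{TC}(X)\le3\kappa^2d/(k+1)^2$.*

*Proof.* Suppose that $\mathrm{TC}(X)=\varepsilon d>0$. As $q\to0$ we have $E\,\mathrm{TC}(X_R)=O(q^{k+1})$. Theorem 2.1 then forces $k+1\le\kappa\sqrt{3/\varepsilon}$. ∎

The next result shows that the orders $\varepsilon^{-1/2}$ and $k^{-2}$ are both optimal.

**Proposition 2.3.** *For each $\kappa>1$ there is $c_\kappa>0$ with the following property. For all $k\ge1$ and $d\ge20k$, there is a density in $\mathcal C_\kappa$ under which every $k$ coordinates are independent and*
$$c_\kappa\frac d{k^2}\le\mathrm{TC}(X)\le\frac d{k^2},\qquad E\,\mathrm{TC}(X_R)\le4q^{k+1}\,\mathrm{TC}(X)\quad\text{for all }q .$$

### 2.2 General log-concave distributions

Without curvature bounds, total correlation is not a suitable measure for the full vector. A Gaussian vector that almost satisfies $\sum_jX_j=0$ has arbitrarily large total correlation, and one missing entry removes nearly all of it. We use instead the quadratic Wasserstein distance $W_2$.

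**Theorem 2.4.** *There is a universal constant $C$ with the following property. Let $X$ have any log-concave density on $\mathbb R^d$, with $\operatorname{Var}X_j=1$ for all $j$. If $W_2^2(\mu,\nu)\ge\varepsilon d$ for some $\varepsilon\in(0,1]$, then for every $q\in(0,1]$,*
$$E\,\mathrm{TC}(X_R)\ \ge\ d\,\exp\Big\{-C\,q^{-C\varepsilon^{-3/2}}\log(2/\varepsilon)\Big\}.$$

No smoothness and no condition on the correlation matrix are assumed. For any fixed $q>0$, if $E\,\mathrm{TC}(X_R)=o(d)$, then $X$ can be coupled with a vector of independent coordinates so that the mean squared difference per coordinate tends to zero.

## 3 Test statistic

### 3.1 Available-case approach

Suppose that we have $n$ independent records. For $S\subseteq\{1,\dots,d\}$, let $n_S$ count the records in which all coordinates in $S$ are observed. Let $\widehat F_S$ be the empirical distribution function of these $n_S$ subvectors, with marginals $\widehat F_{S,j}$. Using the supremum statistic of Blum, Kiefer and Rosenblatt [3], put
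$$\widehat\Delta_S=\sup_x\Big|\widehat F_S(x)-\prod_{j\in S}\widehat F_{S,j}(x_j)\Big|,\qquad T_m=\sum_{2\le|S|\le m}\widehat\Delta_S^2 ,$$
with $\widehat\Delta_S=0$ when $n_S=0$.

Under $H_0$ and given the missingness pattern, the columns of observed ranks are independent uniform permutations. The conditional null distribution of $T_m$ is therefore known. We reject when $T_m$ exceeds its conditional $0.95$ quantile. The size is at most $0.05$ for all $n$, $d$ and all continuous marginals.

### 3.2 Asymptotic properties

Let $\mathcal A(\kappa,\varepsilon)$ consist of the laws of $(g_1(Z_1),\dots,g_d(Z_d))$, where the $g_j$ are continuous and strictly increasing, $Z$ has a density in $\mathcal C_\kappa$, and $\mathrm{TC}(Z)\ge\varepsilon d$. The $g_j$ are unknown and do not change the total correlation. In particular, heavy-tailed marginals are allowed.

Let $n^*$ be the smallest sample size for which some test has size at most $0.05$ on $H_0$ and power at least $0.95$ on $\mathcal A(\kappa,\varepsilon)$.

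**Theorem 3.1.** *For each $\kappa>1$ there are $c>0$ and $\varepsilon_0\in(0,1]$ such that, for $0<\varepsilon\le\varepsilon_0$, $d\ge d_0(\kappa,\varepsilon)$ and every $q\in(0,1]$,*
$$(d/q)^{c/\sqrt\varepsilon}\ \le\ n^*\ \le\ (d/q)^{48\kappa/\sqrt\varepsilon}.$$
*The test based on $T_m$ with $m=\lceil2\kappa\sqrt{6/\varepsilon}\,\rceil$ achieves the upper bound.*

For fixed $q<1$, the sample size is polynomial in $d$, so with probability tending to one the sample contains no complete record.

Pairs do not suffice. In Proposition 2.3 with $k\ge4$, the Kendall statistic of [6] has exactly its null mean and variance, because these involve at most four columns at a time. By Cantelli's inequality, its exactly standardized version exceeds $1.645$ with probability at most $0.27$, however large $n$ is.

Theorems 2.1 and 2.4 and the upper bound in Theorem 3.1 remain valid for column-specific probabilities $q_j\ge q$, as in [6]. Indeed, $\mathrm{TC}(X_A)$ increases with $A$, and the power calculation uses only $P(S\subseteq R)\ge q^{|S|}$.

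## 4 Conclusion

Independent MCAR missingness cannot conceal dependence of order $d$ in a log-concave distribution, in the senses of Theorems 2.1 and 2.4. Under two-sided curvature bounds, the quantity $\varepsilon^{-1/2}$ governs the loss of information, the order of interactions that must be examined, and the exponent of the sample size.

We have not matched the constants in the exponents of Theorem 3.1, and its upper bound is too large to guide practice. We do not claim that Theorem 2.4 is sharp. Data-dependent missingness is outside the scope of these results.

## Appendix: Proofs

The letters $c,C$ denote positive constants, universal unless stated otherwise. We write $G$ for an independent standard Gaussian vector and $\gamma$ for its law. We use the following standard facts [2, 4].

* **(F1)** A bound $\nabla^2V\succeq\alpha I_d$ with $\alpha\ge0$ is inherited by marginals and by conditional laws given some of the coordinates. A bound $\nabla^2V\preceq\kappa I_d$ is inherited by marginals. If $\alpha>0$, then $\operatorname{Var}f\le\alpha^{-1}E|\nabla f|^2$.
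* **(F2)** If $\nabla^2V\succeq\alpha I_d$ with $\alpha\ge0$, the potential of $X+\sqrt\tau G$ has Hessian between $\frac{\alpha}{1+\alpha\tau}I_d$ and $\tau^{-1}I_d$. The potential of $X$ given $X+\sqrt\tau G$ has Hessian at least $\tau^{-1}I_d$.
* **(F3)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$, has Poincaré constant at most $12\sigma^2$, and has exponential tails on the scale $\sigma$.

After Gaussian smoothing, derivatives of conditional expectations are multiples of conditional cumulants. By (F2), the conditional expectation of a Lipschitz function therefore has bounded derivatives of every positive order. So does the gradient of the smoothed potential. This justifies the differentiations and integrations by parts below.

Let $s^A$ denote the relative score of $X_A$. Since $\partial_jU$ depends only on $x_j$, differentiating the marginal density gives
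$$s_j^A=E[s_j\mid X_A]\quad(j\in A),\qquad E[s_j\mid X_j]=0. \tag{1}$$

### A.1 Three lemmas

**Lemma A.1.** *Let $X$ have a log-concave density, and let $f$ be Lipschitz with $Ef=0$ and $Ef^2>0$. Put $Y=X+\sqrt\tau G$, $g(Y)=E[f(X)\mid Y]$, $N(\tau)=Eg^2$ and $D(\tau)=E|\nabla g|^2$. Then $N'=-D$ and*
$$D(\tau)\le\frac{N(\tau)}\tau\log\frac{Ef^2}{N(\tau)}. \tag{2}$$
*If the density is in $\mathcal C_\kappa$ and $\lambda=E|\nabla f|^2/Ef^2$, then $N(\tau)\ge(1+\tau)^{-\lambda}Ef^2$.*

*Proof.* Gaussian convolution is injective, so $N>0$. Let $p=e^{-V_\tau}$ be the density of $Y$, let $H=\nabla^2V_\tau$, and put
$$\square=\partial_\tau-\tfrac12\Delta+\nabla V_\tau\cdot\nabla .$$
Both $p$ and $pg$ solve the heat equation. Hence $\square g=0$ and $\frac d{d\tau}E\psi=E\,\square\psi$ for the functions $\psi$ used here. Differentiation gives $\square\nabla g=-H\nabla g$. Taking $\psi=g^2$ and $\psi=|\nabla g|^2$, we find
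$$N'=-D,\qquad D'=-E\|\nabla^2g\|_{HS}^2-2E\langle H\nabla g,\nabla g\rangle .$$
For $L=\Delta-\nabla V_\tau\cdot\nabla$, Bochner's identity and the Cauchy–Schwarz inequality give
$$E\|\nabla^2g\|_{HS}^2+E\langle H\nabla g,\nabla g\rangle=E(Lg)^2\ge D^2/N .$$
If $\nabla^2V\succeq\alpha I_d$, (F2) now yields $(D/N)'\le-\frac\alpha{1+\alpha\tau}\,D/N$. Thus $(1+\alpha\tau)D/N$ is nonincreasing. Since $(\log N)'=-D/N$ and $N\le Ef^2$, the case $\alpha=0$ gives (2).

For a density in $\mathcal C_\kappa$, take $\alpha=1$. We have $\nabla g=E[\nabla f\mid Y]-\operatorname{Cov}(f,\nabla V\mid Y)$, and the covariance is uniformly $O(\tau)$ by (F1) and (F2). So $\limsup_{\tau\to0}D\le E|\nabla f|^2$, while $N(0+)=Ef^2$. Therefore $D/N\le\lambda/(1+\tau)$, and integration completes the proof. ∎

**Lemma A.2.** *Let $X$ have a density in $\mathcal C_\kappa$, and let $f$ and $\lambda$ be as above. Then*
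$$E\big(E[f\mid R,X_R]\big)^2\ge q^\lambda Ef^2 .$$

*Proof.* Assume $q<1$ and define $\tau$ by $q=1/(1+\tau)$.

First let $\xi$ be a real variable whose potential has second derivative at least $1$. For Lipschitz $\psi$, Lemma A.1, (F1) and (F2) give $N'=-D\le-N/(1+\tau)$. Hence
$$\operatorname{Var}E[\psi(\xi)\mid\xi+\sqrt\tau G]\le q\operatorname{Var}\psi(\xi). \tag{3}$$
By density, (3) holds for all square-integrable $\psi$.

Now start from the observations $X_j+\sqrt\tau G_j$, $j=1,\dots,d$. Replace them one at a time by the corresponding entries of the incomplete record. At step $j$, let $O$ be the other $d-1$ observations, and put $\psi(X_j)=E[f\mid O,X_j]$. By (F1), inequality (3) applies to the law of $X_j$ given $O$.

Adding the noisy observation of $X_j$ to $O$ increases the second moment of the conditional expectation of $f$ by at most $qE\operatorname{Var}(\psi\mid O)$. Adding the possibly missing entry increases it by exactly that amount. So no replacement decreases this second moment. Its initial value is $N(\tau)\ge q^\lambda Ef^2$. ∎

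**Lemma A.3.** *Let $0\preceq\nabla^2V\preceq\kappa I_d$ with $\kappa\ge1$. Put $X^u=e^{-u}X+\sqrt{1-e^{-2u}}\,G$. For the relative score $s$ of $X^u$, let $I_u=E|s|^2$ and $J_u=E\|\nabla s\|_{HS}^2$. Then*
$$\mathrm{TC}(X)=\int_0^\infty I_u\,du,\qquad I_u\le\kappa d,\qquad I(X)^2\le12\kappa^2d\,\mathrm{TC}(X). \tag{4}$$
*If the density of $X$ is in $\mathcal C_\kappa$, then so is that of $X^u$, and*
$$\int_0^\infty(I_u+J_u)\,du\le I(X)/2. \tag{5}$$

*Proof.* The vector $X^u$ is a marginal of a rotation of $(X,G)$. By (F1), it and the product of its marginals satisfy the same Hessian bounds as $X$. In this proof, $V$ and $U$ denote their potentials at time $u$.

Put $w=U-V$ and $\square=\partial_u-\Delta-(x-2\nabla V)\cdot\nabla$. Both densities solve the Ornstein–Uhlenbeck forward equation. It follows that $\frac d{du}E\psi=E\,\square\psi$ and
$$\partial_uw=\Delta w+(x-\nabla V-\nabla U)\cdot\nabla w .$$
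Hence $\square w=-|s|^2$ and $\square s=(I_d-2\nabla^2U)s$. This gives the Bakry–Émery type identities
$$\frac d{du}\mathrm{TC}(X^u)=-I_u,\qquad -I_u'=2J_u-2I_u+4E\langle\nabla^2U\,s,s\rangle. \tag{6}$$

As $u\to\infty$, we have $\mathrm{TC}(X^u)\le\mathrm{KL}(\mathrm{law}(X^u)\|\gamma)\to0$. As $u\to0$, lower semicontinuity and data processing give $\mathrm{TC}(X^u)\to\mathrm{TC}(X)$. This proves the first part of (4). Also $I_u\to I(X)$, since the gradients of the convex potentials converge locally uniformly and have uniformly linear growth.

By (1), $I_u=E|\nabla V|^2-E|\nabla U|^2\le E\Delta V\le\kappa d$. The Hessian bounds give $J_u\le\kappa^2d$. So $-I_u'\le6\kappa^2d$, and $\int I_u\,du\ge I(X)^2/(12\kappa^2d)$.

Finally, if $\nabla^2U\succeq I_d$, then (6) gives $-I_u'\ge2(I_u+J_u)$, which proves (5). ∎

### A.2 Proof of Theorem 2.1

Fix $u>0$ and let $s$ be the relative score of $X^u$. Put $a_j=Es_j^2$ and $b_j=E|\nabla s_j|^2$, omitting indices with $a_j=0$. Conditioning on one more coordinate can only increase the second moment of a conditional expectation. Thus (1), Lemma A.2 and Jensen's inequality give
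$$E\,I(X^u_R)=q\sum_jE\big(E[s_j\mid R,X^u_{R\cup\{j\}}]\big)^2\ge q\sum_ja_jq^{b_j/a_j}\ge I_u\,q^{(I_u+J_u)/I_u}.$$
The right side is read as zero if $I_u=0$.

Integrate over $u$, using (4) for every subvector. Then apply Jensen's inequality to the probability measure $I_u\,du/\mathrm{TC}(X)$. This gives
$$E\,\mathrm{TC}(X_R)\ge\mathrm{TC}(X)\,q^{\int(I_u+J_u)du/\mathrm{TC}(X)} .$$
The two assertions follow from (5) and the last inequality in (4). ∎

### A.3 Proof of Proposition 2.3

Choose $v_1,\dots,v_k\in\{0,\pm1\}^{20k}$ with independent symmetric entries, each equal to zero with probability $1/2$. Modulo $2$, each nonempty sum of these vectors is uniform. By Hoeffding's inequality, all such sums have more than $k$ odd entries, except with probability at most $2^ke^{-8k}$. The matrix with rows $v_i$ has expected operator norm $O(\sqrt k)$. We can therefore fix vectors that have the parity property and operator norm at most $C\sqrt k$.

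Let $\theta_j=2\pi\Phi(x_j)$, where $\Phi$ is the standard normal distribution function. For $0<b\le1/2$, consider the Riesz product
$$\rho(x)=\prod_{i=1}^k\Big(1+\frac bk\cos\langle v_i,\theta\rangle\Big).$$
Its Fourier frequencies in $\theta$ are $\sum_in_iv_i$ with $n_i\in\{0,\pm1\}$. For $n\ne0$, the frequency has more than $k$ nonzero entries. The frequencies are distinct: if $n$ and $n'$ give the same one, reduction modulo $2$ shows that $n-n'$ is even, and the same argument for $(n-n')/2$ gives $n=n'$.

Under $\gamma$, the $\theta_j$ are independent and uniform. So $\rho\gamma$ is a probability measure under which any $k$ coordinates are independent standard normal. By Parseval's identity,
$$\chi^2:=\int(\rho-1)^2d\gamma=\Big(1+\frac{b^2}{2k^2}\Big)^k-1\in\Big[\frac{b^2}{2k},\frac{b^2}k\Big].$$
Since $\rho\le2$, the total correlation lies in $[\chi^2/4,\chi^2]$. Marginalizing to $R$ retains only the frequencies supported in $R$. The expected total correlation after erasure is therefore at most $q^{k+1}\chi^2$.

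The function $z\mapsto\log(1+(b/k)\cos z)$ has first and second derivatives $O(b/k)$. The functions $\Phi'$ and $\Phi''$ are bounded. The operator norm bound and the chain rule thus give $\|\nabla^2\log\rho\|\le Cb$. Choose $b$ so that this is at most
$$a:=\min\{1/2,(\kappa-1)/(\kappa+1)\}. \tag{7}$$
Take $\lfloor d/(20k)\rfloor$ independent blocks with law $\rho\gamma$, fill the remaining coordinates with independent standard normals, and multiply the vector by $\sqrt{1-a}$. Its density is in $\mathcal C_\kappa$. The claims follow because total correlation adds over independent blocks. ∎

### A.4 Proof of Theorem 2.4

Lemma A.2 is not available here, since conditional variances may be unbounded. We derive a differential inequality in $q$, using the fact that a large conditional variance is itself evidence of dependence.

Center $X$, and put $t=\varepsilon/16$ and $Y=X+\sqrt tG$. All scores in this proof are those of $Y$. Tweedie's formula gives
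$$s_j^A=t^{-1}\big(E[X_j\mid Y_A]-E[X_j\mid Y_j]\big).$$
By (F2), $\operatorname{Var}(X_j\mid Y_j)\le t$. Hence the polynomial
$$F(q)=\frac td\sum_jE\big(s_j^{R\cup\{j\}}\big)^2$$
takes values in $[0,1]$ for $q\in[0,1]$. Put $\phi(x)=x\log(e/x)$, which is increasing and concave on $[0,1]$.

**Step 1: a lower bound for $F(1)$.** For $l\in A$, let $\rho$ be the density of $Y_l$ given $Y_{A\setminus l}$, and let $\rho_l$ be its marginal density. Since $\operatorname{Var}Y_l\le2$, the Poincaré inequality for $\rho_l$, applied to $\sqrt{\rho/\rho_l}$, gives
$$\mathrm{TV}(\rho,\rho_l)^2\le1-\Big(\int\sqrt{\rho\rho_l}\Big)^2\le6E\big[(s_l^A)^2\mid Y_{A\setminus l}\big]. \tag{8}$$
Use Marton's sequential coupling: for $l=1,\dots,d$, couple the law of $Y_l$ given its predecessors maximally with $\rho_l$. This produces $Y'$ with independent coordinates and the same marginals as $Y$. By (8) and (1),
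$$P(Y_l\ne Y_l')\le(6Es_l^2)^{1/2}.$$
Fourth moments are bounded by (F3), so $E|Y-Y'|^2\le Cd\,(I(Y)/d)^{1/4}$. The triangle inequality for $W_2$ gives
$$E|Y-Y'|^2\ge\big(\sqrt{\varepsilon d}-2\sqrt{td}\big)^2=\varepsilon d/4 .$$
Therefore $F(1)=tI(Y)/d\ge c\varepsilon^5$. In particular, $F(q)\ge q^{d-1}F(1)>0$.

**Step 2: the derivative of $F$.** Let $H=H^R$ be the Hessian of the potential of $Y_R$, and let $\sigma_l^2=\operatorname{Var}(Y_l\mid Y_{R\setminus l})$. For $j\ne l$ we have $\partial_ls_j^R=-H_{jl}$. Differentiate the product measure of $R$, and use (1) and (F3). This gives
$$q^2F'(q)=\frac tdE\sum_{\substack{j,l\in R\\j\ne l}}\operatorname{Var}(s_j^R\mid Y_{R\setminus l})\le\frac{12t}dE\sum_{\substack{j,l\in R\\j\ne l}}\sigma_l^2H_{jl}^2. \tag{9}$$
We split the last sum according to whether $\sigma_l\le64$.

**Step 3: terms with $\sigma_l\le64$.** Fix $j\in A$ and condition on $Y_j$. The law of $X$ remains log-concave. Generate the other noise coordinates in two stages,
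$$Z=X_{A\setminus j}+\sqrt{t/2}\,G',\qquad Y_{A\setminus j}=Z+\sqrt{t/2}\,G''.$$
The function $f(Z)=t^{-1}(E[X_j\mid Z,Y_j]-E[X_j\mid Y_j])$ is centered and has variance at most $1/t$. It is Lipschitz, because $X_A$ given $(Z,Y_j)$ has covariance at most $t$ times the identity. Its conditional expectation given $Y_{A\setminus j}$ is $s_j^A$. Inequality (2) with $\tau=t/2$ gives
$$tE\Big[\sum_{l\in A\setminus j}(H^A_{jl})^2\,\Big|\,Y_j\Big]\le\frac2t\,\phi\Big(tE\big[(s_j^A)^2\mid Y_j\big]\Big).$$
This is trivially true if $f=0$. Average over $Y_j$, $j$ and $A=R\cup\{j\}$. By concavity of $\phi$, the terms with $\sigma_l\le64$ contribute at most $Cq\,t^{-1}\phi(F)$ to (9).

**Step 4: terms with $\sigma_l>64$.** Since $0\preceq H\preceq t^{-1}I$, we have $\sum_jH_{jl}^2\le H_{ll}/t$. Write the conditional density of $Y_l$ as $\rho=e^{-v}$. Then $v''=H_{ll}\in[0,1/t]$, so $(v')^2\le2(v-\min v)/t$. Substituting $z=v-\min v$ on each side of the mode gives
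$$E[H_{ll}\mid Y_{R\setminus l}]=\int(v')^2e^{-v}\le2\sqrt{2/t}\,\|\rho\|_\infty\int_0^\infty\sqrt z\,e^{-z}dz\le\frac C{\sigma_l\sqrt t}.$$
These terms therefore contribute at most
$$Cq\,t^{-1/2}\,\frac1d\sum_lE[\sigma_l\mathbf 1_{\{\sigma_l>64\}}].$$

Put $p_l=P(\sigma_l>64)$. The bound $\rho\le1/\sigma_l$ implies $\sigma_l\le4E[|Y_l|\mid Y_{R\setminus l}]$. The exponential tails of $Y_l$ then give
$$E[\sigma_l\mathbf 1_{\{\sigma_l>64\}}]\le C\phi(p_l).$$

When $\sigma_l>64$, the interval $[-4,4]$ has $\rho$-mass at most $1/8$ and $\rho_l$-mass at least $7/8$. So $(\int\sqrt{\rho\rho_l})^2\le1/2$, and (8) yields $p_l\le12E(s_l^{R\cup\{l\}})^2$. The average of the $p_l$ is thus at most $\min\{1,12F/t\}$. By concavity, the contribution to (9) is at most $Cq\,t^{-3/2}\phi(F)$.

**Step 5: integration.** Steps 2–4 show that $qF'\le Ct^{-3/2}F\log(e/F)$. Integrating from $q$ to $1$ gives
$$\log\frac e{F(q)}\le q^{-Ct^{-3/2}}\log\frac e{F(1)}. \tag{10}$$
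Apply the last inequality of (4) to each $Y_A$, with $\kappa=1/t$. By data processing and Jensen's inequality,
$$E\,\mathrm{TC}(X_R)\ge E\,\mathrm{TC}(Y_R)\ge\frac{t^2\big(E\,I(Y_R)\big)^2}{12d}=\frac{q^2F(q)^2}{12}\,d .$$
Combining this with (10) and Step 1, and enlarging $C$, proves the theorem. ∎

### A.5 Proof of Theorem 3.1: upper bound

Here constants may depend on $\kappa$ and $\varepsilon$. By rank invariance, we may assume that $X$ is centered and has a density in $\mathcal C_\kappa$.

Put $u=\varepsilon/(2\kappa)$. By (4) and (6), $\mathrm{TC}(X^u)\ge\varepsilon d/2$. Apply Theorem 2.1 to $X^u$ and an auxiliary set $R_0$ with inclusion probability $d^{-2}$. The choice of $m$ gives
$$E\,\mathrm{TC}(X^u_{R_0})\ge\tfrac\varepsilon2\,d^{1-m}.$$
We have $P(|R_0|>m)\le d^{-m-1}$, and $\mathrm{TC}(X^u)\le\kappa d$ by (4) and (5). For large $d$, some $S$ with $2\le|S|\le m$ therefore satisfies $\mathrm{TC}(X_S^u)\ge d^{-m}$.

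Let $\Delta_S$ be the population version of $\widehat\Delta_S$. Let $f$ be the density of $X^u_S$, and let $g$ be the product of its marginals. Integrating by parts once in each coordinate of the Gaussian convolution gives $\|f-g\|_\infty\le C\Delta_S$. Both densities are centered members of $\mathcal C_\kappa$ in dimension at most $m$. Their potentials therefore lie between $|x|^2/4-C$ and $C(1+|x|^2)$. Consequently,
$$\mathrm{TC}(X_S^u)\le\int(f-g)\log\frac fg\le C\Delta_S^{1/2}\int(f+g)^{1/2}(1+|x|^2)\,dx\le C\Delta_S^{1/2}.$$
So $\Delta_S\ge2d^{-3m}$ for large $d$.

Take $n=\lceil(d/q)^{8m}\rceil$, which is at most $(d/q)^{48\kappa/\sqrt\varepsilon}$ for large $d$. By Chernoff's inequality, with probability tending to one, $n_A\ge d^{8m}/2$ for all $|A|\le m$. Condition on such a missingness pattern. The Vapnik–Chervonenkis bound for orthants gives $E(\widehat\Delta_A-\Delta_A)^2\le C/n_A$ under every distribution.

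By Markov's inequality under $H_0$, the critical value is at most $Cd^{-7m}$. Under the alternative, $T_m\ge\widehat\Delta_S^2\ge d^{-6m}$ with probability tending to one, uniformly in the distribution and in $q$. ∎

### A.6 Proof of Theorem 3.1: lower bound

First let $q\le1/d$. Use the distribution constructed in Section A.3, with $k=\lfloor\sqrt{c_\kappa/\varepsilon}\rfloor$. Unless more than $k$ entries of some block are observed, a record has the same conditional law as under a Gaussian null. The total variation distance for one record is thus at most $d\,2^{20k}q^{k+1}\le2^{20k}q^k$. For large $d$,
$$n^*\ge0.9\cdot2^{-20k}q^{-k}\ge(d/q)^{k/4}.$$

For $q>1/d$ we have $d\ge(d/q)^{1/2}$. It is then enough to prove the bound $d^{c/\sqrt\varepsilon}$ for complete data. We perturb $\gamma$ by a spherical $p$-spin field, and modify the field on a set of small probability to obtain the curvature bounds.

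Let $b_0=b_0(\kappa)\le1$ be a small constant, chosen in Step 3. Let $p$ be the largest even integer not exceeding $b_0/(2\sqrt\varepsilon)$, and take $\varepsilon_0$ so small that $p\ge10$. Put $b=b_0/p$ and $n=\lfloor d^{p/16}\rfloor$. For a tensor $\Xi$ with independent standard normal entries, define
$$h(x)=\big\langle\Xi,(x/|x|)^{\otimes p}\big\rangle,\qquad W=b\sqrt d\,h,\qquad\rho=e^{W-b^2d/2}.$$
Let $Z=\int\rho\,d\gamma$ and $\mu_W=\rho\gamma/Z$. All limits are as $d\to\infty$ with $p$ fixed.

**Step 1: $n$ records cannot detect the perturbation.** If $c_{ij}$ is the cosine of the angle between $x_i$ and $x_j$, then
$$E\prod_{i=1}^n\rho(x_i)=\exp\Big(b^2d\sum_{i<j}c_{ij}^p\Big). \tag{11}$$
Under $\gamma^{\otimes2}$, the cosine has density at most $C\sqrt d\,e^{-dz^2/4}$ at $z$. Since $b^2\le1/100$, we obtain $EZ=1$ and $\operatorname{Var}Z=O(d^{1-p/2})$. Hence $Z^n\to1$ in probability.

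Let $B$ be the event that all $|c_{ij}|\le d^{-1/4}$. The two-point case of (11) and a union bound give
$$E\big[\mathbf 1_{\{Z\ge1/2\}}\,\mu_W^{\otimes n}(B^c)\big]\to0 .$$
On $B$, the right side of (11) is at most $\exp(n^2d^{1-p/4})=1+o(1)$. Thus $E\mu_W^{\otimes n}(A)\le\gamma^{\otimes n}(A)+o(1)$, uniformly over events $A$. Equivalently,
$$\mathrm{TV}\big(E\mu_W^{\otimes n},\gamma^{\otimes n}\big)\to0. \tag{12}$$

**Step 2: the field is regular around typical points.** Let $\Omega=\{1/2\le|v|\le2\}$ and $e(v)=v/|v|$. For $j\le3$, the $j$th derivative of $e(v)^{\otimes p}$ in unit directions has norm at most $Cp^{j/2}$ on $\Omega$.

To see this, consider the terms of the product rule in which $r$ factors are differentiated at least twice and $r'$ factors exactly once. There are at most $p^r$ choices of positions for the former. Since $De\perp e$, different sets of positions for the latter give orthogonal tensors. These terms therefore have total norm at most $Cp^{r+r'/2}\le Cp^{j/2}$.

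For $j\le2$ and unit vectors $z_i$, the Gaussian process $p^{-j/2}D^jh(v)[z_1,\dots,z_j]$ consequently has bounded variance. Its increments have $L^2$ norm at most $C(\sqrt p\,|v-v'|+\sum_i|z_i-z_i'|)$. By the Sudakov–Fernique inequality, its expected absolute supremum over $v\in\Omega$ with $|v-u|\le r$ is at most $C(1+r\sqrt p)\sqrt d$.

Apply Gaussian concentration at the radii $r=2^i/\sqrt p$, $i\ge0$, of which only finitely many are needed. For each fixed $u\in\Omega$, with probability $1-O(e^{-d})$,
$$\|D^jh(v)\|\le C_0\,p^{j/2}\sqrt d\,\big(1+\sqrt p\,|v-u|\big)\quad\text{for all }v\in\Omega,\ j=0,1,2. \tag{13}$$
Here $C_0$ is universal. Tilting the law of $\Xi$ by $\rho(x)$ shifts $\Xi$ by $b\sqrt d\,e(x)^{\otimes p}$. This changes $D^jh$ by at most $Cp^{j/2}\sqrt d$. After enlarging $C_0$, the same probability bound therefore holds under every such tilt.

Let $\mathcal G$ be the set of $x$ for which $u=x/\sqrt d$ satisfies $0.9\le|u|\le1.1$ and (13). We have shown that $E\int_{\mathcal G^c}\rho\,d\gamma\le e^{-cd}$ for large $d$. With probability tending to one, $\mu_W(\mathcal G^c)\le\eta:=e^{-cd/2}$.

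**Step 3: a nearby density with bounded curvature.** Let $\mathcal E$ be the closed unit neighbourhood of $\mathcal G$. For large $d$, its points satisfy (13) with $2C_0$. We claim that, for $x,y\in\mathcal E$ and $L=Cb_0$,
$$\begin{aligned}|W(y)-W(x)-\langle\nabla W(x),y-x\rangle|&\le L|x-y|^2,\\|\nabla W(x)-\nabla W(y)|&\le L|x-y|.\end{aligned} \tag{14}$$
Note that $W(x)=b\sqrt d\,h(x/\sqrt d)$. If $|x-y|\le\frac1{10}\sqrt{d/p}$, then (13) with $j=2$ bounds $\nabla^2W$ by $Cbp=Cb_0$ on the segment from $x$ to $y$. Otherwise, the cases $j=0,1$ bound $|W|$ by $Cb_0|x-y|^2$ and $|\nabla W|$ by $Cb_0|x-y|$ at both endpoints. This proves (14).

We use Wells' extension theorem [13] (see also [8]) in the following form. Values and gradients that satisfy (14) on a subset of $\mathbb R^d$ extend to a function $\widetilde W$ on $\mathbb R^d$ whose gradient is $5L$-Lipschitz. Choose $b_0$ so that $5L\le a$, with $a$ from (7). Then $\widetilde\mu\propto e^{\widetilde W}\gamma$ belongs to $\mathcal C_\kappa$ after rescaling, and has Poincaré constant at most $2$.

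The Poincaré inequality for the function $(1-\operatorname{dist}(\cdot,\mathcal G))_+$ gives
$$\widetilde\mu(\mathcal G)\,\widetilde\mu(\mathcal E^c)\le2\,\widetilde\mu(\mathcal E\setminus\mathcal G).$$
The measures $\widetilde\mu$ and $\mu_W$ are proportional on $\mathcal E$. Hence $\widetilde\mu(\mathcal E^c)\le4\eta$, and
$$\mathrm{TV}(\widetilde\mu,\mu_W)\le5\eta. \tag{15}$$

**Step 4: its total correlation is large.** By the Dvoretzky–Kiefer–Wolfowitz inequality, all $d$ empirical marginal distribution functions of $n$ records are within $d^{-1/4}$ of the true ones with probability $1-o(1)$, under any distribution. Combining this with (12), all marginal distribution functions of $\mu_W$ are within $2d^{-1/4}$ of $\Phi$ with probability tending to one.

By (15), the marginals of $\widetilde\mu$ then converge uniformly to $\Phi$. Their potentials have second derivatives in $[1/2,3/2]$, and in this class weak convergence implies convergence of entropy. So the marginal entropies sum to $\frac d2\log(2\pi e)+o(d)$.

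Under the probability measure $\rho(x)\gamma(dx)P(d\Xi)$, the vector $x$ is standard Gaussian and $W(x)\sim N(b^2d,b^2d)$. Let $\widetilde V$ be the normalized potential of $\widetilde\mu$. Use $Z\to1$, (15) and the equality $\widetilde W=W$ on $\mathcal E$. With probability tending to one,
$$\widetilde V=\tfrac d2\log(2\pi e)-\tfrac12b^2d+o(d)$$
on a set of $\widetilde\mu$-measure $1-o(1)$. Moreover,
$$\operatorname{Var}\widetilde V\le2E|\nabla\widetilde V|^2=2E\Delta\widetilde V\le3d .$$
So the entropy $E\widetilde V$ has the same expansion. The total correlation of $\widetilde\mu$ is therefore $b^2d/2+o(d)$, which is at least $\varepsilon d$ because $b^2\ge4\varepsilon$.

Finally, take any test of size at most $0.05$ based on at most $n$ records. By (12), there is a realization of $\Xi$ that satisfies the conclusions of Steps 2–4 and for which the power at $\mu_W$ is at most $0.05+o(1)$. By (15) and $n\eta\to0$, the same holds at $\widetilde\mu\in\mathcal A(\kappa,\varepsilon)$. Hence $n^*>d^{p/16}$ for large $d$. Since $p\ge b_0/(4\sqrt\varepsilon)$, the proof is complete. ∎
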